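# The Best Constant in Gronwall's Inequality for Combined Riemann–Liouville Integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the coefficient $g$ may be in a Gronwall inequality driven by the combined Riemann–Liouville integral $\gamma I^\alpha_{a+}+(1-\gamma)I^\alpha_{b-}$, where $0<\alpha,\gamma<1$. The best bound on the $L^{1/\alpha}$ norm of $g$ is found in closed form. It comes from a sharp Hardy–Littlewood–Sobolev inequality for the spectral radius of a non-self-adjoint operator on the line, which is proved with all cases of equality. A Gronwall inequality follows for every non-negative general analytic kernel $t^{\alpha-1}A(t^\beta)$. It is sharp when $\operatorname{Re}\beta>0$ and $0\le A(t^\beta)\le A(0)\neq0$. We also find the best constant in the Lyapunov inequality for the combined Caputo derivative with power kernel and zero end values.

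## 1. Introduction

Many fractional operators belong to the class with general analytic kernels of Fernandez, Özarslan and Baleanu [1]. Convex combinations of left and right operators, introduced by Malinowska and Torres [2], let a model depend on both its past and its future. Ndaïrou and Torres [3] brought the two ideas together in optimal control. Their basic tool is a Gronwall inequality, which bounds $u$ in terms of $f$ whenever
$$u\le f+g\,\bigl(\gamma\,{}^AI^{\alpha,\beta}_{a+}+(1-\gamma)\,{}^AI^{\alpha,\beta}_{b-}\bigr)u. \tag{1}$$

For $\gamma\in\{0,1\}$ the operator is of Volterra type, and a bounded coefficient $g$ may be arbitrarily large [4,5]. For $0<\gamma<1$, past and future feed each other, and a large coefficient allows positive solutions of (1) with $f=0$. How large can $g$ be, and how does the restriction disappear as $\gamma\to1$?

By scaling, the natural norm for $g$ is that of $L^{1/\alpha}$. We prove that, for the Riemann–Liouville kernel with $0<\alpha,\gamma<1$, the exact threshold on every interval is
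$$S_{\alpha,\gamma}=(2\pi)^\alpha\left|\frac{\Gamma\left(\frac{1+\alpha}2+i\mu\right)}{\Gamma\left(\frac12+i\mu\right)}\right|^2,\qquad \mu=\frac1{2\pi}\log\frac{\gamma}{1-\gamma}. \tag{2}$$
Here $u$ and $f$ lie in some $L^p$ with $p>1$, or in $L^1$ if $g$ is bounded. The threshold grows like $|\log(1-\gamma)|^\alpha$ as $\gamma\to1$.

The closest earlier results that we know are the following.

(i) Theorem 1 of [3] imposes a bound on $\max g$ that does not involve $\gamma$. That bound is not sufficient on long intervals (Example 1).

(ii) For $\gamma=1/2$ the problem is self-adjoint, and (2) is equivalent to Lieb's sharp Hardy–Littlewood–Sobolev inequality on the line [6].

(iii) By Levinger's theorem, the spectral radius of a convex combination of a positive compact kernel operator and its adjoint is largest at the midpoint; see [7,8].

Together, (ii) and (iii) give the sufficient condition $\|g\|_{1/\alpha}<S_{\alpha,1/2}$ for every $\gamma$. The constant (2) is strictly larger whenever $\gamma\ne1/2$, and the ratio is unbounded. An estimate of the $L^2$ operator norm cannot detect this gain (Remark 1).

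Our proof follows the plan of Frank and Lieb [9], which builds on an idea of Li and Zhu [10]: one shows that an optimizer is invariant under every Möbius reflection that bisects its mass. Their argument concerns a quadratic form, and no such form describes our spectral radius. The main new step is a reflection inequality for the spectral radius itself (Lemma 7). The Möbius covariance that we use has a known probabilistic counterpart, the Riesz–Bogdan–Żak transform of stable processes [11].

Section 2 fixes the notation and recalls known results. Section 3 establishes the invariance, compactness and reflection properties. Section 4 contains the sharp spectral bound (Theorem 1), the Gronwall inequality (Theorem 2), and applications to the combined Caputo derivative (Theorem 3 and Corollary 2). Section 5 concludes.

## 2. Preliminaries

Throughout, $0<\alpha<1$, $0<\gamma<1$, $\bar\gamma=1-\gamma$, and $\mu$ and $S=S_{\alpha,\gamma}$ are given by (2).

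**Definition 1** (See [1,3]). Let $\operatorname{Re}\beta\ge0$, and let $A$ be analytic in a disc about $0$ of radius larger than $(b-a)^{\operatorname{Re}\beta}$. The combined fractional integral with general analytic kernel is
$${}^AI^{\alpha,\beta,\gamma}_{a,b}u(t)=\gamma\int_a^t(t-s)^{\alpha-1}A\bigl((t-s)^\beta\bigr)u(s)\,ds+\bar\gamma\int_t^b(s-t)^{\alpha-1}A\bigl((s-t)^\beta\bigr)u(s)\,ds .$$
The Riemann–Liouville case is $A\equiv1/\Gamma(\alpha)$.

**Notation 1.** On the whole line, we put
$$Tf=k*f,\qquad k(t)=\frac{|t|^{\alpha-1}}{\Gamma(\alpha)}\bigl(\gamma\mathbf 1_{t>0}+\bar\gamma\mathbf 1_{t<0}\bigr).$$
Functions given on a subset of $\mathbb R$ are extended by zero. We write $\mathcal G$ for the set of non-negative $g\in L^{1/\alpha}(\mathbb R)$, and $\|g\|=\|g\|_{1/\alpha}$. Unless stated otherwise,
$$1<p<1/\alpha,\qquad 1/p^*=1/p-\alpha,\qquad 1/p'=1-1/p .$$
In estimates, $c$ and $C$ are positive constants that depend only on $\alpha$, $\gamma$ and $p$.

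**Lemma 1** (Hardy–Littlewood; see [12], Section 5). One has $\|Tf\|_{p^*}\le C\|f\|_p$. Hence $\|gTf\|_p\le C\|g\|\,\|f\|_p$ for $g\in\mathcal G$.

**Lemma 2** (Krein–Rutman and Jentzsch; see [13], Chapter V). Let $K$ be a compact, positivity preserving operator on $L^q$ of a $\sigma$-finite measure space, $1<q<\infty$, with spectral radius $\rho(K)$.

(a) If $\rho(K)>0$, then $\rho(K)$ is an eigenvalue with a non-negative eigenfunction.

(b) If $K$ has an a.e. positive integral kernel, then $\rho(K)>0$ is an algebraically simple eigenvalue of $K$ and of $K^*$, with a.e. positive eigenfunctions.

We call the eigenfunctions in (b) Perron functions. In that case, pairing with the Perron function of $K^*$ shows that $\rho(K)$ is the only eigenvalue of $K$ with a non-negative eigenfunction.

We also use the classical formulas ([14], 5.4.4 and 5.12.6)
$$\left|\Gamma\left(\tfrac12+i\mu\right)\right|^2=\frac{\pi}{\cosh\pi\mu}=2\pi\sqrt{\gamma\bar\gamma},\qquad \int_0^\pi e^{-2\mu w}\sin^{\alpha-1}w\,dw=\frac{2^{1-\alpha}\pi\,\Gamma(\alpha)\,e^{-\pi\mu}}{\left|\Gamma\left(\frac{1+\alpha}2+i\mu\right)\right|^2}. \tag{3}$$

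## 3. Fundamental Properties

We first check that the spectral radius does not depend on the underlying space.

**Lemma 3.** (a) If $f_n\rightharpoonup f$ in $L^p$, then $Tf_n\to Tf$ in $L^s_{\rm loc}$ for $1\le s<p^*$.

(b) Let $g\in\mathcal G$. The operators $gT$ on $L^p$, $1<p<1/\alpha$, and $B_g:=g^{1/2}Tg^{1/2}$ on $L^2$ are compact, and they all have the same non-zero eigenvalues.

*Proof.* (a) We may take $f=0$. The function $k\mathbf 1_{|t|<\varepsilon}$ has $L^1$ norm $O(\varepsilon^\alpha)$. The function $k\mathbf 1_{|t|\ge\varepsilon}$ belongs to $L^{p'}$, so its convolution with $f_n$ tends to zero pointwise and boundedly. Thus $Tf_n\to0$ in $L^p_{\rm loc}$, and interpolation with Lemma 1 gives (a).

(b) If $g$ is bounded with bounded support, then $gT$ is compact by (a). The general case follows by approximation and Lemma 1. Let $p_0=2/(1+\alpha)$. In the same way, $Y=g^{1/2}T:L^{p_0}\to L^2$ is compact, while $X=g^{1/2}:L^2\to L^{p_0}$ is bounded. Hence $B_g=YX$ is compact and has the same non-zero eigenvalues as $XY=gT$ on $L^{p_0}$.

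Now let $\lambda f=gTf$ with $\lambda\ne0$ and $f\in L^p$. Let $q\in(1,1/\alpha)$ with $q\le p^*$. Write $g=g'+g''$, where $g'$ is bounded with bounded support and $g''T$ has norm less than $|\lambda|$ on both $L^p$ and $L^q$. Then $g'Tf\in L^p\cap L^q$, and
$$f=\sum_{n\ge0}\lambda^{-n-1}(g''T)^ng'Tf\in L^q .$$
Finitely many such steps reach any exponent in $(1,1/\alpha)$. ∎

We denote the common spectral radius by $r(g)$. It is positively homogeneous in $g$, and $r(g)\le C\|g\|$.

**Lemma 4** (Möbius invariance). Let $g\in\mathcal G$, let $\sigma$ be a Möbius map of $\mathbb R\cup\{\infty\}$, and put $g^\sigma=|\sigma'|^\alpha\,g\circ\sigma$. Then $\|g^\sigma\|=\|g\|$ and $r(g^\sigma)=r(g)$.

*Proof.* The first identity is a change of variables. For the second, it suffices to treat generators of the Möbius group. Let $Uf=|\sigma'|^{1/2}f\circ\sigma$, which is unitary on $L^2$. The kernel of $UB_gU^{-1}$ is
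$$g^\sigma(t)^{1/2}\,|\sigma'(t)\sigma'(s)|^{(1-\alpha)/2}\,k\bigl(\sigma(t)-\sigma(s)\bigr)\,g^\sigma(s)^{1/2}, \tag{4}$$
and $|\sigma(t)-\sigma(s)|=|t-s|\,|\sigma'(t)\sigma'(s)|^{1/2}$. Therefore (4) is the kernel of $B_{g^\sigma}$ if $\sigma$ is affine and increasing. It is the kernel of $B_{g^\sigma}^*$ if $\sigma(t)=-t$.

The remaining generator, $\sigma(t)=-1/t$, reverses the order of $t$ and $s$ exactly when they have opposite signs. So (4) is the kernel of $B_{g^\sigma}$ multiplied by $\eta(t)/\eta(s)$, where $\eta=\bar\gamma$ on $(0,\infty)$ and $\eta=\gamma$ on $(-\infty,0)$. The two operators are thus similar. ∎

**Lemma 5** (An explicit eigenfunction). Let
$$g_0(t)=\Bigl(\frac2{1+t^2}\Bigr)^\alpha,\qquad \phi(t)=(1+t^2)^{(\alpha-1)/2}e^{2\mu\arctan t},\qquad \lambda_0=\frac{(2\pi)^\alpha}{S}.$$
Then $T(g_0\phi)=\lambda_0\phi$, and $r(g_0)=\lambda_0=\|g_0\|/S$.

*Proof.* The substitution $t=\tan y$, $s=\tan z$ gives
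$$T(g_0\phi)(t)=\frac{2^\alpha\cos^{1-\alpha}y}{\Gamma(\alpha)}\Bigl(\gamma\int_{-\pi/2}^y+\ \bar\gamma\int_y^{\pi/2}\Bigr)|\sin(y-z)|^{\alpha-1}e^{2\mu z}\,dz .$$
Replace $z$ by $z+\pi$ in the second integral. Since $\bar\gamma e^{2\pi\mu}=\gamma$, the two terms join into $\gamma\int_{y-\pi}^y$. Hence
$$T(g_0\phi)(t)=\phi(t)\,\frac{2^\alpha\gamma}{\Gamma(\alpha)}\int_0^\pi e^{-2\mu w}\sin^{\alpha-1}w\,dw=\lambda_0\phi(t),$$
by (3) and $\gamma e^{-\pi\mu}=\sqrt{\gamma\bar\gamma}$. So $g_0\phi\in L^p$ is a positive eigenfunction of $g_0T$, and $r(g_0)=\lambda_0$ by Lemma 2. Finally, $\|g_0\|=(2\pi)^\alpha$. ∎

Next we rescale to obtain a non-zero weak limit, as in the existence proof of [6]. The pointwise estimate below is Hedberg's argument [15].

**Lemma 6** (Compactness). Let $(g_n)$ be bounded in $\mathcal G$. Let $f_n\ge0$ satisfy $\|f_n\|_p=1$ and $\|f_n-g_nTf_n\|_p\to0$. Then there are increasing affine maps $\sigma_n$ such that a subsequence of $(g_n^{\sigma_n})$ converges weakly in $L^{1/\alpha}$ to some $g\in\mathcal G$ with $r(g)\ge1$.

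*Proof.* For non-zero $f\ge0$ in $L^p$, let $N(f)=\sup_Q|Q|^{-1/p'}\int_Qf$, where $Q$ runs over bounded intervals. Let $\mathcal Mf$ be the maximal function of $f$. Dyadic decomposition of the regions $|t-s|<\delta$ and $|t-s|\ge\delta$ gives
$$Tf(t)\le C\bigl(\delta^\alpha\mathcal Mf(t)+\delta^{\alpha-1/p}N(f)\bigr).$$
Choose $\delta=(N(f)/\mathcal Mf(t))^p$. Since $(1-\alpha p)p^*=p$, the maximal theorem yields
$$\|Tf\|_{p^*}\le C\,N(f)^{\alpha p}\,\|f\|_p^{1-\alpha p}.$$

Now $\|g_nTf_n\|_p\to1$ and $(g_n)$ is bounded. Hence there are $\varepsilon>0$ and intervals $Q_n$ with $|Q_n|^{-1/p'}\int_{Q_n}f_n\ge\varepsilon$ for large $n$. Let $\sigma_n$ map $[0,1]$ onto $Q_n$, and replace $(g_n,f_n)$ by $(g_n^{\sigma_n},|Q_n|^{1/p}f_n\circ\sigma_n)$. The hypotheses are unchanged, and now $\int_0^1f_n\ge\varepsilon$.

Along a subsequence, $g_n\rightharpoonup g$ in $L^{1/\alpha}$ and $f_n\rightharpoonup f\ne0$ in $L^p$. The exponent dual to $1/\alpha$ is $1/(1-\alpha)<p^*$. By Lemma 3(a), $g_nTf_n\to gTf$ in the sense of distributions. Thus $f=gTf$, and $r(g)\ge1$. ∎

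The next lemma is the central step.

**Lemma 7** (Reflection). Let $g\in\mathcal G$, and suppose that neither $g_1(t):=g(|t|)$ nor $g_2(t):=g(-|t|)$ vanishes a.e. If $g$ is not even, then
$$r(g)<\max\{r(g_1),r(g_2)\}.$$

*Proof.* We assume that $\lambda:=r(g)\ge r(g_j)$ for $j=1,2$, and we show that $g_1=g_2$.

*Step 1: block form.* Let $E_j=\{t>0:g_j(t)>0\}$. Let $W$ be the operator on $(0,\infty)$ with kernel $k(t-s)$, and put $W_j=g_j^{1/2}Wg_j^{1/2}$ on $L^2(E_j)$. As in [9], we factor the interaction of the two half-lines through the Laplace transform. Put
$$\mathcal Lw(x)=\Bigl(\frac{\sqrt{\gamma\bar\gamma}}{\Gamma(\alpha)\Gamma(1-\alpha)}\Bigr)^{1/2}x^{-\alpha/2}\int_0^\infty e^{-xt}w(t)\,dt,\qquad x>0 .$$
The kernel of $\mathcal L^*\mathcal L$ is $\sqrt{\gamma\bar\gamma}\,(t+s)^{\alpha-1}/\Gamma(\alpha)$. Define $L_j=\mathcal Lg_j^{1/2}:L^2(E_j)\to L^2(0,\infty)$. Up to constant factors, $W_j$ and $L_j^*L_j$ are blocks of $B_{g_j}$, so $W_j$ and $L_j$ are compact. Set
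$$\mathcal B_{ij}=\begin{pmatrix}W_i&L_i^*L_j\\ L_j^*L_i&W_j^*\end{pmatrix}\quad\text{on }L^2(E_i)\oplus L^2(E_j).$$
The map $f\mapsto\bigl(\bar\gamma^{1/2}f(t),\gamma^{1/2}f(-t)\bigr)$, $t>0$, transforms $B_g$ on $L^2(\{g>0\})$ into $\mathcal B_{12}$. It likewise transforms $B_{g_j}$ into $\mathcal B_{jj}$. Hence $\rho(\mathcal B_{12})=\lambda$ and $\rho(\mathcal B_{jj})=r(g_j)$. All these operators have a.e. positive kernels.

*Step 2: elimination of the half-lines.* Let $(f_1,f_2)$ be the Perron function of $\mathcal B_{12}$, and put $v_j=L_jf_j>0$. Then
$$(\lambda-W_1)f_1=L_1^*v_2,\qquad(\lambda-W_2^*)f_2=L_2^*v_1. \tag{5}$$
The right-hand sides are positive. Pairing with the Perron functions of $W_1^*$ and $W_2$, respectively, shows that $\rho(W_j)<\lambda$. So $G_j=(\lambda-W_j)^{-1}$ exists, and its Neumann series shows that it preserves positivity. The operators $P_j=L_jG_jL_j^*$ on $L^2(0,\infty)$ are compact and positivity preserving, and (5) gives
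$$v_1=P_1v_2,\qquad v_2=P_2^*v_1. \tag{6}$$

*Step 3: each $P_j$ is a contraction.* Let $\kappa>0$ be the operator norm of $P_j$. Lemma 2(a), applied to $P_j^*P_j$, gives non-zero functions $y,z\ge0$ with $P_jy=\kappa z$ and $P_j^*z=\kappa y$. Put $h=(G_jL_j^*y,\ G_j^*L_j^*z)$, which is non-negative and non-zero. Using $W_jG_j=\lambda G_j-1$ and its adjoint, we obtain
$$\mathcal B_{jj}h=\lambda h+(\kappa-1)\,(L_j^*y,\ L_j^*z).$$
Pair this identity with the Perron function of $\mathcal B_{jj}^*$. It follows that $\kappa-1$ has the same sign as $r(g_j)-\lambda$. Thus $\kappa\le1$.

*Step 4: rigidity.* By (6) and Step 3, $\|v_1\|_2\le\|v_2\|_2\le\|v_1\|_2$. So the contraction $P_1$ preserves the norm of $v_2$. This forces $P_1^*P_1v_2=v_2$, that is, $P_1^*v_1=v_2$. The function $\tilde f=G_1^*L_1^*v_1$ therefore satisfies
$$(\lambda-W_1^*)\tilde f=L_1^*v_1,\qquad L_1\tilde f=v_2=L_2f_2. \tag{7}$$
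The functions $g_1^{1/2}\tilde f$ and $g_2^{1/2}f_2$ lie in $L^{2/(1+\alpha)}(0,\infty)$. By (7) they have the same Laplace transform, so they are one and the same function $w\ge0$.

Multiply the first equation of (7) by $g_1^{1/2}$ and the second equation of (5) by $g_2^{1/2}$. We get
$$g_1\Psi=\lambda w=g_2\Psi\quad\text{a.e. on }(0,\infty),\qquad \Psi:=W^*w+\mathcal L^*v_1 .$$
The function $\Psi$ is positive because $v_1>0$. It is finite a.e. by Lemma 1 and the Cauchy–Schwarz inequality. Hence $g_1=g_2$. ∎

## 4. Main Results

### 4.1. The Sharp Bound for the Spectral Radius

**Theorem 1.** Let $0<\alpha,\gamma<1$. For every non-negative $g\in L^{1/\alpha}(\mathbb R)$,
$$r(g)\le\frac{\|g\|_{1/\alpha}}{S_{\alpha,\gamma}}. \tag{8}$$
For $g\ne0$, equality holds if and only if $g$ is a positive multiple of $\bigl((t-t_0)^2+\delta^2\bigr)^{-\alpha}$ for some $t_0\in\mathbb R$ and $\delta>0$.

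*Proof.* Let $\Lambda$ be the supremum of $r(g)/\|g\|$ over non-zero $g\in\mathcal G$. Then $0<\Lambda<\infty$. Choose $g_n$ with $r(g_n)=1$ and $\|g_n\|\to1/\Lambda$. By Lemma 2(a), there are $f_n\ge0$ with $\|f_n\|_p=1$ and $f_n=g_nTf_n$. Lemma 6 gives $g$ with $r(g)\ge1$ and $\|g\|\le1/\Lambda$. So the supremum is attained.

Let $g$ be any maximizer, and consider the finite measure $d\nu=g^{1/\alpha}dt$. Suppose that the two half-lines have equal $\nu$-measure. Then the functions of Lemma 7 satisfy $\|g_j\|=\|g\|$, so $r(g_j)\le r(g)$. Therefore $g$ is even.

Identify $\mathbb R\cup\{\infty\}$ with the circle through $t=\tan(\theta/2)$. Rotations of the circle are Möbius maps, so they preserve the set of maximizers by Lemma 4. The preceding paragraph then shows that $\nu$ is symmetric about every diameter that bisects its mass.

After a translation, we may assume that the two half-lines have equal mass. After a dilation, we may also assume that $\nu((-1,1))=\nu(\mathbb R)/2$. The diameters through $\theta=0$ and $\theta=\pi/2$ now both bisect $\nu$. Composing the two reflections shows that $\nu$ is invariant under $\theta\mapsto\theta+\pi$.

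It follows that every diameter bisects $\nu$. Hence $\nu$ is invariant under all reflections of the circle, and so under all rotations. Thus $\nu$ is a multiple of $d\theta=2\,dt/(1+t^2)$, and $g$ is a multiple of $g_0$.

Lemma 5 now gives $\Lambda=1/S$. Conversely, all translates and dilates of $g_0$ are maximizers by Lemma 4. ∎

**Remark 1.** The product formula for the Gamma function gives
$$S_{\alpha,\gamma}=S_{\alpha,1/2}\prod_{n\ge0}\frac{1+\mu^2/(n+\frac12)^2}{1+\mu^2/(n+\frac{1+\alpha}2)^2}.$$
So $S_{\alpha,\gamma}$ increases strictly with $|\gamma-1/2|$. By Stirling's formula, $S_{\alpha,\gamma}\sim|\log(\gamma/\bar\gamma)|^\alpha$ as $\gamma\to0$ or $\gamma\to1$.

The operator $(B_g+B_g^*)/2$ is the one that corresponds to $\gamma=1/2$. Hence the operator norm of $B_{g_0}$ is at least $\|g_0\|/S_{\alpha,1/2}$. For $\gamma\ne1/2$, inequality (8) is therefore false if $r(g)$ is replaced by the norm of $B_g$.

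A bound on the spectral radius of a non-self-adjoint operator does not by itself control the resolvent. Here, the cases of equality supply that control.

**Corollary 1.** If $g\in\mathcal G$ and $\|g\|<S$, then
$$\|(1-gT)^{-1}\|_{L^p\to L^p}\le\frac{C}{1-\|g\|/S}.$$

*Proof.* Otherwise there are $g_n$ with $\|g_n\|<S$ and
$$(1-\|g_n\|/S)\,\|(1-g_nT)^{-1}\|_{L^p\to L^p}\to\infty. \tag{9}$$
These inverses preserve positivity, so there are $f_n\ge0$ as in Lemma 6. Affine changes of variables do not affect (9). We may thus assume that $g_n\rightharpoonup g$ with $r(g)\ge1$. By Theorem 1,
$$S\le S\,r(g)\le\|g\|\le\liminf\|g_n\|\le S .$$
So $r(g)=1$, the function $g$ is a case of equality, and $\|g_n\|\to\|g\|$. Uniform convexity gives $g_n\to g$ in $L^{1/\alpha}$, and hence $g_nT\to gT$ in operator norm.

Since $g>0$, Lemma 2(b) shows that $1$ is an algebraically simple eigenvalue of $gT$. Take a closed disc about $1$ that contains no other point of its spectrum. For large $n$, the resolvents of $g_nT$ are uniformly bounded on the boundary circle. Moreover, the spectrum of $g_nT$ inside the disc is a single simple eigenvalue $\lambda_n$ ([16], Chapter IV, Section 3).

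The function $z\mapsto(z-\lambda_n)(z-g_nT)^{-1}$ is holomorphic in the disc. By the maximum principle, its value at $z=1$ is bounded uniformly in $n$. This contradicts (9), because $|1-\lambda_n|\ge1-r(g_n)\ge1-\|g_n\|/S$. ∎

Multiples of $g_0$ show that this rate of growth is optimal.

### 4.2. Gronwall's Inequality

**Theorem 2** (Gronwall's inequality). Let $0<\alpha,\gamma<1$, and let $A$ and $\beta$ be as in Definition 1, with $A(t^\beta)\ge0$ for $0<t<b-a$. Write $\mathcal I={}^AI^{\alpha,\beta,\gamma}_{a,b}$ and
$$M=\Gamma(\alpha)\sup_{0<t<b-a}A(t^\beta).$$

(a) Let $g\ge0$ satisfy $M\|g\|_{1/\alpha}<S_{\alpha,\gamma}$. Let $u,f\in L^p[a,b]$ be non-negative, with $1<p<1/\alpha$. If $u\le f+g\,\mathcal Iu$ a.e., then
$$u\le\sum_{n\ge0}(g\mathcal I)^nf\quad\text{a.e.}, \tag{10}$$
where the series converges in $L^p$, and
$$\|u\|_p\le\frac{C(\alpha,\gamma,p)}{1-M\|g\|_{1/\alpha}/S_{\alpha,\gamma}}\,\|f\|_p. \tag{11}$$
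If $g$ is also bounded, then (10) holds for $p=1$ as well.

(b) Let $\operatorname{Re}\beta>0$ and $M_0:=\Gamma(\alpha)A(0)>0$. For every $\varepsilon>0$ there are bounded functions $g,u\ge0$ with
$$M_0\|g\|_{1/\alpha}<S_{\alpha,\gamma}+\varepsilon,\qquad u\ne0,\qquad u\le g\,\mathcal Iu .$$
In particular, if $A(t^\beta)\le A(0)$ on $(0,b-a)$, then the constant $S_{\alpha,\gamma}$ in (a) is the best possible.

*Proof.* (a) The kernel of $K=g\mathcal I$ lies between $0$ and that of $MgT$. By Theorem 1, the norms of $K^n$ on $L^p$ decay geometrically. Iterating the hypothesis gives
$$u\le\sum_{n<N}K^nf+K^Nu ,$$
and (10) follows as $N\to\infty$. The sum of the series is at most $(1-MgT)^{-1}f$, so Corollary 1 gives (11).

Now let $g$ be bounded, and take $1<q<\min\{1/\alpha,1/(1-\alpha)\}$. By Young's inequality, $K$ maps $L^1[a,b]$ boundedly into $L^q[a,b]$. So the norms of $K^n$ on $L^1$ also decay geometrically, and (10) follows as before.

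(b) Let $u_N=g_0\phi\,\mathbf 1_{[-N,N]}$ with $N\geq 1$. For $|t|\le N$ we have $\phi(t)\ge cN^{\alpha-1}$ and, by Lemma 5,
$$\lambda_0\phi(t)-Tu_N(t)\le C\int_{|s|>N}(|s|-N)^{\alpha-1}|s|^{-1-\alpha}\,ds\le\frac CN .$$
Hence, for large $N$, we have $u_N\le g_NTu_N$ with
$$g_N=\frac{g_0\mathbf 1_{[-N,N]}}{\lambda_0(1-CN^{-\alpha})},\qquad\|g_N\|\to S .$$
An increasing affine change of variables moves this pair into $[a,a+\delta]$ without changing $\|g_N\|$. On that interval, the kernel of $\mathcal I$ is at least $M_\delta\,k(t-s)$, where $M_\delta\to M_0$ as $\delta\to0$. Dividing the coefficient by $M_\delta$ gives the required pair for large $N$ and small $\delta$. For this pair, (10) fails with $f=0$. ∎

**Remark 2.** In the hypothesis for (10), one may replace $M$ by
$$M_1=\Gamma(\alpha)\sup_{0<t<\ell}A(t^\beta)\,\omega(t),\qquad\omega(t)=\Bigl(\frac{\sin(\pi t/\ell)}{\pi t/\ell}\Bigr)^{1-\alpha},\qquad\ell=b-a .$$
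To see this, let $\sigma(t)=\tan\bigl(\pi(t-\frac{a+b}2)/\ell\bigr)$, which maps $(a,b)$ onto $\mathbb R$. Write $g=(\sigma')^\alpha\,\tilde g\circ\sigma$, so that $\|\tilde g\|=\|g\|$. Formula (4) shows that $B_{\tilde g}$ is unitarily equivalent to the operator with kernel
$$g(t)^{1/2}\,k(t-s)\,\omega(t-s)^{-1}\,g(s)^{1/2}.$$
Hence $\rho(g^{1/2}\mathcal Ig^{1/2})\le M_1\|g\|/S$. The proof of Lemma 3 applies to $\mathcal I$ and transfers this bound to $g\mathcal I$ on $L^p$.

Note that $\omega(t)\le\exp(-(1-\alpha)\pi^2t^2/(6\ell^2))$. So $M_1=M_0$ whenever $A(0)>0$, $\operatorname{Re}\beta\ge2$ and $\ell$ is small enough. The exact threshold is then $S/M_0$, even if $A(t^\beta)$ is increasing.

**Example 1.** Let $A\equiv1$, $\gamma=1/2$ and $\ell=b-a$. Then
$$\mathcal I1(t)=\frac{(t-a)^\alpha+(b-t)^\alpha}{2\alpha}\ge\frac{\ell^\alpha}{2\alpha}.$$
So (1) holds with $u\equiv1$, $f\equiv0$ and $g\equiv2\alpha\ell^{-\alpha}$. When $\ell>2\alpha$, this coefficient satisfies the condition $\max g<\ell^{1-\alpha}$ of [3], Theorem 1, whose conclusion would be $u=0$. By Theorem 2, a valid replacement for that condition is $\max g<S_{\alpha,\gamma}/(M\ell^\alpha)$.

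**Example 2.** Consider the tempered kernel given by $\alpha=1/2$, $\beta=1$ and $A(x)=e^{-x}/\sqrt\pi$. Here $M=M_0=1$, so the exact threshold for $\|g\|_2$ is $S_{1/2,\gamma}$ on every interval. It is about $1.20$ for $\gamma=1/2$ and about $2.09$ for $\gamma=0.99$.

### 4.3. Applications

We now consider the combined Caputo derivative of [2], which has the power kernel. For $x\in AC[a,b]$ it is
$$Dx(t)=\frac1{\Gamma(1-\alpha)}\Bigl(\gamma\int_a^t\frac{x'(s)\,ds}{(t-s)^\alpha}-\bar\gamma\int_t^b\frac{x'(s)\,ds}{(s-t)^\alpha}\Bigr).$$
If $x(a)=x(b)=0$, Fubini's theorem gives, for a.e. $t\in[a,b]$,
$$Dx(t)=\int_{\mathbb R}\bigl(x(t)-x(t-h)\bigr)J(h)\,dh,\qquad J(h)=\frac{\alpha\,(\gamma\mathbf 1_{h>0}+\bar\gamma\mathbf 1_{h<0})}{\Gamma(1-\alpha)\,|h|^{1+\alpha}}. \tag{12}$$
We use (12) to define $D$ on the whole line. Put
$$\Delta=\gamma^2+\bar\gamma^2+2\gamma\bar\gamma\cos\pi\alpha=4\gamma\bar\gamma\,\bigl|\cos\pi(\tfrac\alpha2+i\mu)\bigr|^2 .$$
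By (3) and the reflection formula for the Gamma function,
$$S^*_{\alpha,\gamma}:=\Delta\,S_{\alpha,\gamma}=(2\pi)^\alpha\left|\frac{\Gamma\left(\frac12+i\mu\right)}{\Gamma\left(\frac{1-\alpha}2+i\mu\right)}\right|^2 .$$

Part (a) of the next lemma is the classical inversion formula for Feller potentials ([12], Section 12). Part (b) is a form of Kato's inequality.

**Lemma 8.** (a) If $y\in W^{1,1}(\mathbb R)$, then $DTy=TDy=\Delta y$ a.e.

(b) Let $x\in AC[a,b]$ be real, with $x(a)=x(b)=0$. If $w\ge0$ and $\operatorname{sgn}(x)\,Dx\le\Delta w$ a.e. on $[a,b]$, then $|x|\le Tw$ a.e.

*Proof.* (a) We have $\|y-y(\cdot-h)\|_1\le\min\{|h|\,\|y'\|_1,\,2\|y\|_1\}$. So the function $t\mapsto\int|y(t)-y(t-h)|J(h)\,dh$ is integrable. Thus $Dy\in L^1$, and $DTy=TDy$ a.e. by Fubini's theorem.

The Fourier transform of $Dy$ is $\bigl(\gamma(i\xi)^\alpha+\bar\gamma(-i\xi)^\alpha\bigr)\hat y$. On $L^1$, the operator $T$ acts by the locally integrable multiplier $\gamma(i\xi)^{-\alpha}+\bar\gamma(-i\xi)^{-\alpha}$, as one sees by replacing $k$ with $e^{-\varepsilon|t|}k$ and letting $\varepsilon\to0$. The product of the two multipliers is $\Delta$.

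(b) With $\operatorname{sgn}0=0$, we have $|x(t)|-|x(s)|\le\operatorname{sgn}(x(t))\,(x(t)-x(s))$ for all $t,s\in\mathbb R$. By (12), $D|x|\le\operatorname{sgn}(x)Dx\le\Delta w$ a.e. on $\mathbb R$. Apply $T$ and use (a). ∎

**Theorem 3** (Lyapunov inequality). Let $0<\alpha,\gamma<1$, and let $V$ be real and measurable. Suppose that
$$Dx=Vx\ \text{ a.e. on }[a,b],\qquad x(a)=x(b)=0,$$
has a non-zero real solution $x\in AC[a,b]$. Then $V_+=\max\{V,0\}$ satisfies
$$\|V_+\|_{1/\alpha}>S^*_{\alpha,\gamma}.$$
The constant is the best possible on every interval.

*Proof.* We may assume that $g=V_+/\Delta$ belongs to $\mathcal G$. Then $w=g|x|\in L^p$, and Lemma 8(b) gives $|x|\le Tw$. Hence $w\ne0$ and $w\le(gT)^nw$ for all $n$, so $r(g)\ge1$. Since $g$ has bounded support, (8) is strict. Thus $\|g\|>S$, as required.

We turn to sharpness. By Lemmas 5 and 8(a),
$$D\phi=V_0\phi,\qquad V_0=\Delta g_0/\lambda_0,\qquad\|V_0\|=S^*_{\alpha,\gamma}.$$
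The function $\phi$ is comparable to $(1+|t|)^{\alpha-1}$. It is unimodal, because $\phi'/\phi=(2\mu-(1-\alpha)t)/(1+t^2)$.

For large $N$, let $\varepsilon=N^{\alpha-1}$. The set $\{\phi>\varepsilon\}$ is then an interval $(a_N,b_N)$, and $\phi(s)\le\varepsilon/2$ for $|s|\ge CN$. Put
$$x=(\phi-\varepsilon)_+=\phi-\varepsilon+(\varepsilon-\phi)_+ .$$
On $(a_N,b_N)$, formula (12) gives
$$Dx(t)=V_0(t)\phi(t)-\int_{\mathbb R}(\varepsilon-\phi(s))_+\,J(t-s)\,ds\le V_0(t)\phi(t)-\frac cN .$$
Since $V_0\phi\le C(1+|t|)^{-1-\alpha}$, the function $Dx$ can be positive only where $1+|t|\le CN^{1/(1+\alpha)}$. On that set,
$$\varepsilon/\phi\le CN^{-\alpha(1-\alpha)/(1+\alpha)}\to0 .$$
So $V=Dx/x$ satisfies $V_+\le(1+o(1))V_0$ on $(a_N,b_N)$. An increasing affine change of variables moves this example to $[a,b]$ and preserves $\|V_+\|$. ∎

We end with the dependence of trajectories on controls, which motivated the Gronwall inequality in [3]. Both end values are prescribed, as is usual for two-sided equations [17].

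**Corollary 2** (Continuity of solutions). Let $x,\tilde x\in AC[a,b]$ be real functions that agree at $a$ and at $b$ and satisfy
$$Dx=F(t,x,u(t)),\qquad D\tilde x=F(t,\tilde x,\tilde u(t))\quad\text{a.e.}$$
Suppose that, for a.e. $t$ and all real $y$ and $z$,
$$\operatorname{sgn}(y-z)\bigl(F(t,y,u(t))-F(t,z,u(t))\bigr)\le K(t)\,|y-z|,$$
where $K\ge0$ and $\|K\|_{1/\alpha}<S^*_{\alpha,\gamma}$. Put $e=|F(\cdot,\tilde x,u)-F(\cdot,\tilde x,\tilde u)|$. Then, for $1<p<1/\alpha$,
$$\|x-\tilde x\|_{p^*}\le\frac{C(\alpha,\gamma,p)}{1-\|K\|_{1/\alpha}/S^*_{\alpha,\gamma}}\,\|e\|_p .$$
If $S^*_{\alpha,\gamma}$ is replaced by any larger number in the hypothesis, even uniqueness of solutions fails.

*Proof.* We may assume that $e\in L^p$. Let $w=(K|x-\tilde x|+e)/\Delta$. Lemma 8(b) gives $|x-\tilde x|\le Tw$, so $w\le e/\Delta+(K/\Delta)Tw$. The estimate follows from (11), with $A\equiv1/\Gamma(\alpha)$, and Lemma 1. For the last assertion, take $F=V(t)x$ and $K=V_+$, with $V$ from the sharpness part of Theorem 3. ∎

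## 5. Conclusions

For combined Riemann–Liouville integrals with $0<\alpha,\gamma<1$, the exact threshold for the $L^{1/\alpha}$ norm of the coefficient in Gronwall's inequality is the constant (2). It joins Lieb's constant at $\gamma=1/2$ to the unrestricted Volterra case at $\gamma\in\{0,1\}$. On the line, the extremal coefficients are the same for every $\gamma$, although their eigenfunctions are not.

For a non-negative general analytic kernel with $\operatorname{Re}\beta>0$ and $A(0)>0$, the threshold lies between $S_{\alpha,\gamma}/M_1$ and $S_{\alpha,\gamma}/M_0$. We have not determined it when $M_1>M_0$. The best Lyapunov constant for kernels other than the power kernel is also left open.
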